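# Efficient Reputation Systems Need Regret Exponent 2/3, Assuming Planted Satisfiability Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation system should serve every group of honest users well, whatever the other users do. Christiano (2016a) gave a polynomial-time system with this property. With $N$ participants and $T$ proposed interactions, every group has regret $O(T^{2/3}N^{1/3})$. He suggested that this could be improved to $O(\sqrt{TN})$.

We show that no polynomial-time system achieves that improvement, assuming the noisy planted satisfiability conjecture of Feldman, Perkins and Vempala. For every fixed integer $k\ge4$ and all large $N$, an adaptive adversary can force any such system to have regret $\Omega(T^{2/3}N^{1/3}/\log^4k)$ at $T=kN$. The bound holds for collaborative filtering, for reputation systems with symmetric payoffs, and even for the easier goal of maximizing total welfare. Under a stronger assumption, the exponent $2/3$ remains optimal when $T/N$ is a small power of $N$.

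**Keywords:** Online learning, reputation systems, manipulation-resistance, apple tasting, computational lower bounds

## 1. Introduction

A marketplace finds out whether a merchant is reliable only when somebody buys from them. Each experiment costs a customer something, and a merchant who has passed one is free to behave differently afterwards. How much experimentation does a community need?

Christiano (2016a) studied this question in a worst-case model. An adversary proposes interactions one at a time. An algorithm accepts or rejects each one, and sees the payoff only if it accepts. His algorithm ensures that every set of users does nearly as well as it would with its best fixed whitelist. The regret is $O(T^{2/3}N^{1/3})$, so about $\varepsilon^{-3}$ interactions per participant bring the average regret down to $\varepsilon$.

The exponent $2/3$ enters his proof through a step that keeps the filtering policy from moving too quickly, and it looks like an artifact. The first of his open questions proposes the bound $O(\sqrt{TN})$, corresponding to $\varepsilon^{-2}$ interactions per participant.

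We show that, under the conjecture of Feldman et al. (2015), the exponent $2/3$ is optimal for polynomial-time algorithms. For each fixed $\varepsilon$ and large $N$, they need $\varepsilon^{-3}/\operatorname{polylog}(1/\varepsilon)$ interactions per participant. Our adversary reacts to the algorithm's past decisions, as the original model allows.

The lower bound applies even if we ask only that total welfare compete with the best policy of the form "let the users in $H$ interact with the resources in $S$." For this goal, regret $O(\sqrt{TN})$ is attainable in exponential time (Auer et al., 2002). It is also attainable in polynomial time if rejected payoffs are revealed (Christiano, 2014). So limited computation and limited feedback are each harmless alone, but together they change the exponent.

The proof has two main difficulties. First, we must hide a pair $(H,S)$ whose signal is almost as strong as spectral methods could detect, even though $H$ is large. We do this with a tree of planted constraint satisfaction problems. Second, an algorithm might accept the right interactions without ever displaying knowledge of the hidden solution. We rule this out with an efficiently checkable inequality, which makes the algorithm pay quadratically for the planted interactions it accepts.

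Section 2 gives the model and the main results. Section 3 explains the ideas, and Section 4 defines the adversary. Section 5 treats longer horizons. The appendices contain the complete analysis.

### 1.1. Related work

**Manipulation-resistance:** We know of no polynomial-time improvement on the bound of Christiano (2016a) when $T/N$ is constant, and of no earlier lower bound for his problem above the statistical $\Omega(\sqrt{TN})$. Christiano (2016b) obtains square-root regret for collaborative prediction with an explicit list of experts and full feedback. He identifies $T^{2/3}$ as an obstacle to extending that result to bandit feedback.

**Matrix prediction:** Hazan et al. (2012) and Christiano (2014) obtain square-root regret from semidefinite relaxations under full feedback. The closest lower bound to ours is that of Awasthi et al. (2015), who use planted clique to determine the best efficient dependence on the number of labels in online local learning. Their gap disappears when the number of labels is constant. Our problem has two labels, and our gap is in the exponent of $T$.

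**Partial feedback:** Seeing a payoff only upon acceptance is the apple tasting model of Helmbold et al. (2000). The rate $T^{2/3}$ also arises in oracle-efficient algorithms for adversarial contextual bandits (Syrgkanis et al., 2016). Brukhim et al. (2025) construct classes for which bandit learning is hard although standard learning tasks are easy. Here the class is given to us, and we must match a known upper bound in both $T$ and $N$.

**Random constraint satisfaction:** Daniely et al. (2013) used random formulas to show that efficient improper learners can need extra data, and we follow that approach. Our basic gadget is the Hadamard code, whose small support and pairwise independence are familiar from hardness of approximation (Samorodnitsky and Trevisan, 2006; Austrin and Mossel, 2009). Our level-by-level hybrid argument is in the style of Goldreich et al. (1986).

## 2. Model and results

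### 2.1. The hardness assumption

A *clause* on $\nu$ Boolean variables is a uniformly random ordered tuple $I$ of $K$ distinct variables, together with a sign pattern in $\mathbb F_2^K$. In a *null* clause the pattern is uniform.

Fix a distribution $Q$ on $\mathbb F_2^K$ and a noise rate $\eta\in(0,1)$. In a clause *planted* at $\phi\in\mathbb F_2^\nu$, the pattern is uniform with probability $\eta$. Otherwise it is $\phi_I+y$ with $y\sim Q$.

We use Conjecture 1.5 of Feldman et al. (2015), in the following form.

**Conjecture A** *Fix $K,Q,\eta$ and $\varepsilon>0$, and suppose that every marginal of $Q$ on fewer than $\ell$ coordinates is uniform. Consider a randomized polynomial-time algorithm given $\nu^{\ell/2-\varepsilon}$ independent clauses, either all null or all planted at one unknown $\phi$. For all sufficiently large $\nu$, its worst-case probability of deciding correctly between these cases is less than $2/3$.*

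Feldman et al. prove a corresponding bound for statistical algorithms. Kothari et al. (2017) prove sum-of-squares lower bounds for refutation at the same threshold. The clauses here are random, so the conjecture is unaffected by the easy instances on specially constructed expanders found by Błasiok et al. (2026).

### 2.2. Collaborative filtering

There is a set $\mathcal X$ of users and a disjoint set $\mathcal Y$ of resources, with $N=|\mathcal X|+|\mathcal Y|$. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary, knowing the past, announces a pair $(x^t,y^t)$ and secretly fixes $p^t\in[-1,1]$.
2. The algorithm accepts ($s^t=1$) or rejects ($s^t=0$).
3. It sees $p^t$ only if it accepted.

The algorithm may be randomized and may know $T$. It is *efficient* if it runs in time polynomial in $N$ and $T$. For $H\subseteq\mathcal X$ and $S\subseteq\mathcal Y$, write

$$p(H)=\sum_{t:\,x^t\in H}s^tp^t,\qquad V(H,S)=\sum_{t:\,x^t\in H,\ y^t\in S}p^t,\qquad \mathrm{OPT}(H)=\max_S V(H,S).$$

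The regret of the group $H$ is $\mathrm{OPT}(H)-p(H)$. Our main theorem concerns the *welfare regret*

$$\mathrm{Reg}(H,S)=V(H,S)-p(\mathcal X).$$

**Theorem 1** *Assume Conjecture A. There is an absolute constant $c>0$ with the following property. For every efficient algorithm, every integer $k\ge4$ and all sufficiently large $N$, there are a deterministic adaptive adversary with payoffs in $\{-1,0,\frac12\}$ and fixed sets $H,S$ such that, at $T=kN$,*

$$\mathbb E\,\mathrm{Reg}(H,S)\ \ge\ c\,\frac{T^{2/3}N^{1/3}}{\log^4k}.$$

The theorem fixes $k$ before $N$ grows. It therefore does not exclude a bound such as $O(\sqrt{TN\log N})$. Section 5 excludes such bounds under a stronger assumption.

### 2.3. Reputation systems

In the reputation model both parties to an interaction are users. We need only the symmetric case, in which both receive $p^t$ if the interaction is accepted. The benchmark of a group is twice the sum of $p^t$ over rounds in which both parties belong to it. Its regret is this benchmark minus its members' total payoff.

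**Theorem 2** *Assume Conjecture A. In both the filtering model and the symmetric reputation model, for every efficient algorithm, every integer $k\ge4$ and all sufficiently large $N$, an adaptive adversary can give some fixed group expected regret at least $(c/2)\,T^{2/3}N^{1/3}/\log^4k$ at $T=kN$.*

*In particular, no efficient algorithm guarantees regret $O(T^{2/3-\varepsilon}N^{1/3+\varepsilon})$ for any $\varepsilon>0$.*

Both theorems are proved in Appendix C.

## 3. Sketch of the lower bound

### 3.1. A first attempt

All of our adversaries play the same *trial game*. It is specified by an integer $B$ and a list of distinct pairs $(x,y)$ with labels $b_{xy}\in\{\pm1\}$.

The adversary takes the pairs in order and offers each for $B$ consecutive rounds. Up to and including the first acceptance of the pair, the payoff is $\frac12$ if $b_{xy}=+1$ and $-1$ otherwise. After that it is $0$.

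Let $A_{xy}$ indicate that the pair is ever accepted. We use two facts about this game.

- The algorithm earns $A_{xy}(3b_{xy}-1)/4$ from the pair.
- $A_{xy}$ is determined by the algorithm's coins, the list of pairs, and the labels of *earlier* pairs.

Random labels already defeat any algorithm that competes with the semidefinite relaxation used by Christiano (2016a). Let $\mathcal P$ consist of the $\mathcal X\times\mathcal Y$ submatrices of positive semidefinite matrices with entries in $[0,1]$. A matrix $P\in\mathcal P$ earns $\sum_tP_{x^ty^t}p^t$.

**Proposition 3** *Take $U\ge B^2$ users, $B^2$ resources and $T=UB^3$. For every algorithm, efficient or not, some trial game forces expected regret at least $UB^2/4=\Omega(T^{2/3}N^{1/3})$ against some $P\in\mathcal P$.*

**Proof** Use all pairs, with independent uniform labels. Give the resources orthonormal vectors $e_y$, and give user $x$ the vector $B^{-1}\sum_{y:\,b_{xy}=1}e_y$, which has norm at most $1$. The Gram matrix yields $P\in\mathcal P$ equal to $1/B$ on positive pairs and $0$ on negative pairs.

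Since $A_{xy}$ is independent of $b_{xy}$, the algorithm earns $-\mathbb E A_{xy}/4$ from the pair in expectation, while $P$ earns at least $(1-\mathbb E A_{xy})/4$. Sum over pairs, and fix the labels by averaging. ∎

The matrix $P$ is fractional. To prove Theorem 1 we need actual sets that behave like it. Each user should have about $B^2$ pairs. For many users, about $B$ of these should lead into $S$, and all of those should be positive. With truly random labels such sets are unlikely to exist, so we must plant them.

### 3.2. Hiding one useful row

Call a batch of $B$ pairs belonging to one user a *row*. Give each resource a secret bit, and label a row by its resources' bits plus a random affine function on $\mathbb F_2^{\log_2B}$. With a little noise, Conjecture A makes these labels look random.

There are only $2B$ affine functions, so about one row in $2B$ uses the zero function. In such a *useful* row, the positive pairs are exactly those whose resource has secret bit $1$. We take those resources as $S$.

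If each user has one row, this gives regret of order $NB$ in $NB^2$ rounds, which is only $\sqrt{TN}$. Most users contribute nothing.

### 3.3. Merging rows in stages

We would like to give each user about $B$ rows, so that many users own a useful one. But the other rows of those users must then avoid $S$, or their negative payoffs will swamp the gain.

So we take many independent copies of the construction and secretly activate half of them. Only active copies contribute to $S$. We then bundle rows so that a useful row tends to be accompanied entirely by rows from inactive copies. A second planted instance makes the bundling look random.

This cannot be done in one step. To hide the active copies we keep the activity bits within a bundle pairwise independent. All but one of $B'$ such bits vanish with probability only $O(1/B')$. A bundle of $B'$ rows contains a useful row with probability about $B'/B$, so we can afford $B'\approx\sqrt B$.

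We therefore bundle repeatedly, with sizes $B^{1/2},B^{1/4},\dots,2$. The sizes multiply to about $B$, and each of the $\log\log B$ stages loses a constant factor.

## 4. The core construction

### 4.1. Noisy Hadamard blocks

Fix integers $d,n\ge1$. A *$(d,n)$-block* consists of

- a pair $(j,\gamma)\in[n]\times\mathbb F_2^d$, and
- a pair $(j_a,\beta_a)\in[n]\times\mathbb F_2$ for each $a\in\mathbb F_2^d$.

In a *null* block all entries are independent and uniform.

A *key* consists of independent uniform values $\theta_j\in\mathbb F_2^d$ and $\sigma_{a,j}\in\mathbb F_2$, for $j\in[n]$ and $a\in\mathbb F_2^d$. Given a key, a block with *slope* $u\in\mathbb F_2^d$ is drawn as follows. With probability $1/10$ it is null. Otherwise it is *clean*: choose the indices $j,j_a$ and a bit $\xi$ independently and uniformly, and set

$$\gamma=\theta_j+u,\qquad \beta_a=\sigma_{a,j_a}+\langle u,a\rangle+\xi. \tag{1}$$

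A *planted sequence* of blocks uses one random key and independent uniform slopes. The key, the slopes, the bits $\xi$ and the identities of the clean blocks are hidden.

A *test* is a randomized algorithm that runs in time polynomial in $n$ and may use $O(\log n)$ bits of advice. Its *advantage* is the absolute difference between its acceptance probabilities on a planted sequence and on independent null blocks.

**Lemma 4** *Assume Conjecture A and fix $d$. Every test given at most $n^{1+1/(4d)}$ blocks has advantage $o(1)$ as $n\to\infty$.*

The proof is in Appendix A. This is our only use of the conjecture.

### 4.2. The adversary

The parameters are integers $d,q\ge1$, $0\le r\le\log_2d$ and $w\ge2^{3d}$. For $0\le i\le r$, put

$$d_i=\lfloor d/2^{r-i}\rfloor,\qquad B_i=2^{d_i},\qquad B=B_r=2^d.$$

Thus $d_{i+1}-d_i\in\{d_i,d_i+1\}$. Starting from $m_{r+1}=w$, define

$$n_i=(2m_{i+1})^q,\qquad m_i=n_im_{i+1}\qquad(i=r,\dots,0),$$

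so that $2m_i=n_i^{1+1/q}$. There are $U=m_0$ users.

Build a tree of depth $r$. A node at depth $i<r$ has one child for each triple $(a,j,\beta)\in\mathbb F_2^{d_i}\times[n_i]\times\mathbb F_2$. Every node at depth $i\le r$ has its own independent $(d_i,n_i)$-key. The resources are the triples $(\lambda,a,j)$, where $\lambda$ is a leaf, $a\in\mathbb F_2^d$ and $j\in[n_r]$.

Each user independently calls the following procedure at the root, with a uniform slope.

**The procedure $\mathrm{Visit}(v,u)$**, for a node $v$ at depth $i$ and a slope $u\in\mathbb F_2^{d_i}$:

- Draw a block $(j,\gamma),(j_a,\beta_a)_a$ with slope $u$, using the key of $v$.
- If $v$ is a leaf, pair the user with the $B$ resources $(v,a,j_a)$. Label a pair $+1$ if $\beta_a=1$ and $-1$ otherwise. These pairs form a *row*.
- If $v$ is not a leaf:
  - For each $a\in\mathbb F_2^{d_i}$, draw $\gamma_a\in\mathbb F_2^{d_i}$ and a *tag* $z_a\in\mathbb F_2^{d_{i+1}-d_i}$, all independent and uniform.
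  - If exactly one position $h$ has $z_h=0$, overwrite $(j_h,\gamma_h)$ with $(j,\gamma)$, and overwrite $\beta_h$ with a fresh uniform bit.
  - For each $a$, call $\mathrm{Visit}$ on the child $(a,j_a,\beta_a)$, with the concatenated slope $(\gamma_a,z_a)$.

The adversary lists the resulting pairs row by row, and plays the trial game with $B$ rounds per pair.

A user visits each node at most once, so the pairs are distinct. Since $\sum_{i<r}d_i\le d-d_0$, each user has

$$M=\prod_{i<r}B_i\le B/B_0$$

rows. The game therefore lasts at most $UB^3/B_0$ rounds. There are $2^rMU/m_r$ leaves, and hence $2^rMBU/w\le U$ resources.

By adding idle participants and final rounds of payoff $0$, we may use any $N\ge2U$ and any $T\ge UB^3/B_0$.

### 4.3. Analysis sketch

The keys determine a set $S$. In expectation, an $\Omega(16^{-r}/B_0)$ fraction of users have one useful row and no other pair leading into $S$. These users form $H$.

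Suppose the algorithm accepts $g_x$ of the pairs joining $x\in H$ to $S$. These pairs lie in one row and are all positive, so they contribute $g_x^2$ to a quadratic form in the accepted labels. For truly random labels this form is essentially bounded by its diagonal, which counts acceptances. A semidefinite program certifies the bound for every $S$ at once, so it carries over to pseudorandom labels.

The algorithm must therefore accept about $\sum_xg_x^2$ pairs or more, at an average cost of $1/4$ each. Meanwhile each planted pair that it never accepts is worth $B/2$ to the benchmark. Whatever the value of $g_x$, user $x$ accounts for regret $\Omega(B^2)$. Appendix B gives the details.

## 5. Longer horizons

To let $T/N$ grow polynomially, we need blocks whose length grows polynomially. The following assumption is our own strengthening of Lemma 4. We do not know how to derive it from Conjecture A.

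**Assumption B** *There is an integer $q\ge1$ such that, for every test, all sufficiently large $n$ and all $d$ with $2^d\le n^{1/q}$, the advantage on at most $n^{1+1/q}$ blocks is at most $n^{-1/q}$.*

**Theorem 5** *Under Assumption B, for every $\varepsilon\in(0,1/6)$ there is $\delta>0$ with the following property. For every efficient algorithm there are infinitely many $N$, each with a horizon $T\ge N^{1+\delta}$, an adaptive adversary and fixed sets $H,S$, such that*

$$\mathbb E\,\mathrm{Reg}(H,S)\ge T^{2/3-\varepsilon}N^{1/3+\varepsilon}.$$

*In both models, some group can be forced to have at least half this expected regret. In particular, no efficient algorithm guarantees regret $\sqrt{TN}\cdot N^{o(1)}$.*

## 6. Conclusion

If noisy planted satisfiability is hard, Christiano's regret bound is optimal among efficient algorithms at every constant ratio $T/N\ge4$, up to a factor $O(\log^4(T/N))$. Substantially faster convergence would then have to come from a change of model, such as richer feedback or a weaker adversary. Appendix D lists some remaining questions.

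## Appendix A. Hardness of blocks

**Proof of Lemma 4** Let $K=d(2^d+1)$ and $\eta=1/10$. Divide the $K$ coordinates into groups of size $d$: a first group, and one group for each $a\in\mathbb F_2^d$.

To sample from $Q$, draw uniform $u\in\mathbb F_2^d$ and $\xi\in\mathbb F_2$. Put $u$ in the first group. Independently for each $a$, fill group $a$ with a uniform string of parity $\langle u,a\rangle+\xi$.

*Every set of at most $2d$ coordinates is uniform under $Q$.* A group $a$ that is only partly contained in the set contributes independent uniform bits. If at most one group $a$ is fully contained, its parity is uniform and independent of $u$, because of $\xi$. If two groups $a\ne a'$ are fully contained, the set has no other coordinates. Their parities are then independent and uniform, because $\xi$ and $\langle u,a+a'\rangle$ are. So Conjecture A applies with $\ell=2d+1$.

*Clauses can be converted into blocks.* Let $\nu_0=\lceil n^{1/d}\rceil$ and $\nu=K\nu_0$. Split the variables into $K$ parts of size $\nu_0$, and identify $[n]$ with a subset of $[\nu_0]^d$. Keep a clause if its $i$th variable lies in the $i$th part for every $i$, and each group of variables names an element of $[n]$.

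This event has probability at least $(2K)^{-K}$ and depends only on the variables. A kept clause supplies independent uniform indices $j$ and $j_a$.

Draw a random key $(\theta',\sigma')$ to use as a mask. Let $\gamma$ be the sign pattern on the first group plus $\theta'_j$. Let $\beta_a$ be the parity of the pattern on group $a$ plus $\sigma'_{a,j_a}$.

Null clauses become null blocks. Clauses planted at $\phi$ become a planted sequence. Its key has $\theta_j$ equal to $\theta'_j$ plus the restriction of $\phi$ to the variables named by $j$, and $\sigma_{a,j}$ equal to $\sigma'_{a,j}$ plus the corresponding parity of $\phi$. This key is uniform for every $\phi$. Fresh clauses and masks therefore give independent sequences.

*A test contradicts the conjecture.* Suppose a test has advantage at least a constant $\varepsilon>0$ for infinitely many $n$. Given $\nu$, there are polynomially many choices of a compatible $n$ and an advice string. Both block distributions can be sampled efficiently, so we can estimate all their acceptance probabilities to within $\varepsilon/20$, with high probability.

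Choose the $n$ and advice with the largest estimated gap. Run that test on $O(\varepsilon^{-2})$ independent sequences made from the input clauses, and compare the acceptance frequency with the two estimates. For infinitely many $\nu$, this decides correctly with probability at least $2/3$. It uses $O(n^{1+1/(4d)})=O(\nu^{d+1/4})$ clauses, whereas $\ell/2=d+1/2$. ∎

## Appendix B. Analyzing the adversary

Fix an efficient algorithm and the parameters of Section 4.2. Expectations are over the construction and the algorithm's coins.

### B.1. The planted sets

We mark some nodes *active* and give each active node $v$ a *target* slope $u_v$. The root is active, with target $0$. If $v$ is active and has key $(\theta,\sigma)$, its child $(a,j,\beta)$ is active exactly when

$$\beta+\sigma_{a,j}+\langle u_v,a\rangle=1. \tag{2}$$

That child's target is $(\theta_j+u_v,\,0)$. All children of inactive nodes are inactive.

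Let $S$ contain the resource $(\lambda,a,j)$ exactly when $\lambda$ is active and its key satisfies $\sigma_{a,j}+\langle u_\lambda,a\rangle=1$.

Let $H$ be the set of users who have at least $B/2$ pairs leading into $S$, all of them positive and all in one row. Neither set depends on the algorithm.

**Lemma 6** $\displaystyle \mathbb E|H|\ge\frac{U}{5\cdot16^rB_0}$.

**Proof** Call a visit *on target* if its node is active and its slope is that node's target. A user's visit to the root is on target with probability $1/B_0$.

Consider an on-target visit to a node $v$ at depth $i<r$. Each tag is zero with probability $1/B_i$ or $1/(2B_i)$. So the probability that exactly one tag $z_h$ is zero is either

$$(1-1/B_i)^{B_i-1}\ge e^{-1}\qquad\text{or}\qquad \tfrac12\bigl(1-1/(2B_i)\bigr)^{B_i-1}\ge\tfrac12e^{-1/2}.$$

Both exceed $0.3$. We also require that the block is clean, that $\xi=0$, and that the fresh bit $\beta_h$ makes the child at position $h$ active. Given the keys and the earlier steps, all of this happens with probability at least $0.3\cdot0.9\cdot\frac12\cdot\frac12>\frac1{16}$.

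In that case, (1) shows that the left side of (2) is zero at every position $a\ne h$. The children visited at those positions are inactive, so the rows produced below them avoid $S$. The child $(h,j,\beta_h)$ is active and receives the slope $(\gamma,0)=(\theta_j+u_v,0)$. Its visit is on target.

Thus, with probability at least $16^{-r}/B_0$, the user makes an on-target visit to a leaf $\lambda$ and all of its other rows avoid $S$. With further probability $0.45$, the block at $\lambda$ is clean and has $\xi=0$. By (1), a pair in this row is then positive exactly when its resource is in $S$.

The key of $\lambda$ is independent of the events required so far. Hence the number of positive pairs in the row is $\mathrm{Binomial}(B,\frac12)$, and it is at least $B/2$ with probability at least $\frac12$. Finally, $0.45/2>1/5$. ∎

### B.2. Bounding the algorithm's payoff

Let $Z_{xy}=A_{xy}b_{xy}$ for listed pairs, and $Z_{xy}=0$ for all other pairs. For a leaf $\lambda$ with resource set $\mathcal Y_\lambda$, define a matrix indexed by $\mathcal Y_\lambda$:

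$$W^\lambda_{yy'}=\sum_xZ_{xy}Z_{xy'}\quad(y\ne y'),\qquad W^\lambda_{yy}=0.$$

Write $\|W\|$ for the maximum of $f^{\top}Wf'$ over vectors $f,f'$ with entries in $[-1,1]$. The maximum is attained at sign vectors.

By Grothendieck's inequality, the natural semidefinite relaxation of $\|W\|$ has value between $\|W\|$ and $1.79\|W\|$ (Alon and Naor, 2006). So for an integer matrix $W$ we can compute, in polynomial time, a number $\Gamma(W)$ with $\|W\|\le\Gamma(W)\le2\|W\|$. Define

$$F_\lambda=\Gamma(W^\lambda)+3\sum_x\sum_{y\in\mathcal Y_\lambda}Z_{xy}.$$

This statistic can be computed from a run of the game, without the keys and without $H$ or $S$.

The first lemma shows that the algorithm has large regret unless these statistics are large.

**Lemma 7** *In every run,* $\displaystyle \mathrm{Reg}(H,S)\ge\frac{B^2}{16}|H|-\frac14\sum_\lambda F_\lambda$.

**Proof** Let $A$ be the number of accepted pairs. For $x\in H$, let $g_x$ count its accepted pairs leading into $S$. These are positive and lie in one leaf, so

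$$\sum_{x\in H}g_x^2\le\sum_\lambda\sum_x\Bigl(\sum_{y\in S\cap\mathcal Y_\lambda}Z_{xy}\Bigr)^2\le A+\sum_\lambda\|W^\lambda\|.$$

The second inequality separates the diagonal and off-diagonal terms of each square. The algorithm's payoff satisfies $4p(\mathcal X)=3\sum_{x,y}Z_{xy}-A$. Adding the two relations gives

$$4p(\mathcal X)+\sum_{x\in H}g_x^2\le\sum_\lambda F_\lambda.$$

Every listed pair in $H\times S$ contributes a nonnegative amount to $V(H,S)$, and contributes $B/2$ if it is never accepted. Therefore

$$\mathrm{Reg}(H,S)\ge\sum_{x\in H}\left(\frac B2\max\Bigl\{\frac B2-g_x,0\Bigr\}+\frac{g_x^2}4\right)-\frac14\sum_\lambda F_\lambda.$$

The summand equals $(B-g_x)^2/4$ if $g_x\le B/2$, and $g_x^2/4$ otherwise. In both cases it is at least $B^2/16$. ∎

To bound $\mathbb EF_\lambda$, fix a leaf $\lambda$, and let $v_0,\dots,v_r=\lambda$ be the path to it from the root. For $0\le i\le r+1$, *hybrid $i$* is the construction in which $v_0,\dots,v_{i-1}$ always draw null blocks. Write $\mathbb E_i$ for expectation in that hybrid. Hybrid $0$ is the real construction.

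The next lemma shows that nodes rarely use more blocks than we can afford.

**Lemma 8** *In every hybrid, the number $\tau_i$ of visits to $v_i$ satisfies*

$$\mathbb E\tau_i\le m_i,\qquad \Pr[\tau_i>2m_i]\le1/w,\qquad \mathbb E\bigl[\tau_i\mathbf 1\{\tau_i>2m_i\}\bigr]\le2.$$

**Proof** Condition on the keys, so that the users are independent and identically distributed. In a visit at depth $l$, each index $j_a$ is uniform in $[n_l]$, whatever the slope and whether or not the index was overwritten. A user therefore reaches $v_i$ with probability at most $\prod_{l<i}n_l^{-1}=m_i/U$.

So $\tau_i$ is binomial, with mean $\mu$ and variance both at most $m_i$. If $\tau_i>2m_i$, then $(\tau_i-\mu)^2\ge m_i\tau_i/2$. This gives the third claim. The second follows from it, since $m_i\ge w$. ∎

In the last hybrid we can bound the statistic without any computational assumption.

**Lemma 9** $\mathbb E_{r+1}F_\lambda\le4m_rB^{5/2}w^{-1/2}$.

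**Proof** Condition on the algorithm's coins, the list of pairs, and all labels outside $\lambda$. The labels inside $\lambda$ remain independent and uniform. Each $A_{xy}$ depends only on earlier labels, so $Z_{xy}$ has mean zero for $y\in\mathcal Y_\lambda$.

Fix sign vectors $f,f'$. Then $f^\top W^\lambda f'$ is the sum, over the $\tau_r$ rows in $\lambda$, of

$$D_x=\sum_{\substack{y,y'\in\mathcal Y_\lambda\\ y\ne y'}}f_yf'_{y'}Z_{xy}Z_{xy'}.$$

We have $|D_x|\le B^2$. In each product, the label of the later pair is independent of the other factors and of all earlier rows. So the $D_x$ are martingale differences, and the Azuma–Hoeffding bound gives

$$\mathbb E\exp\bigl(t\,f^\top W^\lambda f'\bigr)\le\exp(t^2\tau_rB^4/2)\qquad\text{for all real }t.$$

There are $4^{Bn_r}$ choices of $(f,f')$. The standard bound on the maximum of sub-Gaussian variables shows that the conditional mean of $\|W^\lambda\|$ is at most

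$$\sqrt{2\tau_rB^4\cdot Bn_r\ln4}\le2B^{5/2}\sqrt{\tau_rn_r}.$$

Now use $\Gamma(W^\lambda)\le2\|W^\lambda\|$, $\ \mathbb E\sqrt{\tau_r}\le\sqrt{m_r}$ and $n_r=m_r/w$. ∎

It remains to compare neighboring hybrids. We always have

$$|F_\lambda|\le2\tau_rB(B-1)+3\tau_rB\le3\tau_rB^2.$$

Let $\bar F_\lambda$ equal $F_\lambda$ when $\tau_r\le2m_r$, and $0$ otherwise. Then $|\bar F_\lambda|\le6m_rB^2$. By Lemma 8, in every hybrid,

$$|\mathbb E_iF_\lambda-\mathbb E_i\bar F_\lambda|\le6B^2. \tag{3}$$

**Lemma 10** *For each $0\le i\le r$ there is a procedure that takes $2m_i$ blocks with parameters $(d_i,n_i)$, and whose advantage $\Delta_{i,\lambda}$ satisfies*

$$|\mathbb E_i\bar F_\lambda-\mathbb E_{i+1}\bar F_\lambda|\le12m_rB^2\,(\Delta_{i,\lambda}+2/w).$$

*A single algorithm implements all these procedures in time polynomial in $N$ and $T$, given $i$, $\lambda$ and the numerical parameters.*

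**Proof** We first check that, in hybrid $i$, the blocks drawn at $v_i$ form a planted sequence. For $i=0$ this holds by definition.

For $i>0$, consider a visit to $v_{i-1}$, which draws a null block. Given the tags, the overwriting step either does nothing or replaces independent uniform entries by other independent uniform entries. So all the values $j_a,\beta_a,\gamma_a,z_a$ are independent and uniform after that step.

The values $(j_a,\beta_a)$ determine which children are visited. The value $(\gamma_a,z_a)$ is used only as the slope of one child's block. Hence the slopes passed to $v_i$ are independent and uniform, even given which users visit $v_i$ and all visits outside its subtree. The key of $v_i$ is independent as well. Neither this key nor these slopes affect the labeled pairs except through the blocks drawn at $v_i$.

The procedure samples all other keys and runs the construction, with null blocks at $v_0,\dots,v_{i-1}$. At each visit to $v_i$ it uses its next input block. It can complete that visit because the rest of $\mathrm{Visit}$ uses only the block and fresh randomness. If it runs out of blocks, it rejects.

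Otherwise it simulates the trial game against the algorithm, computes $\bar F_\lambda$, and accepts with probability $\frac12+\bar F_\lambda/(12m_rB^2)$.

With an unlimited supply of blocks, planted input would reproduce hybrid $i$ exactly, and null input would reproduce hybrid $i+1$. By Lemma 8, the limit of $2m_i$ blocks changes each acceptance probability by at most $1/w$. ∎

We compare expectations one leaf at a time. We never need the entire instance to be indistinguishable from a random one.

### B.3. Combining the estimates

**Theorem 11** *Let $\Delta=\max_{i,\lambda}\Delta_{i,\lambda}$. There are a fixed trial game and fixed sets $H,S$ for which*

$$\mathbb E\,\mathrm{Reg}(H,S)\ge U\left(\frac{B^2}{80\cdot16^rB_0}-O\bigl(B^4(\Delta+w^{-1/2})\bigr)\right),$$

*where the implied constant is absolute.*

**Proof** Lemma 9, Lemma 10 and two applications of (3) give

$$\mathbb EF_\lambda\le4m_rB^{5/2}w^{-1/2}+12B^2+12(r+1)m_rB^2(\Delta+2/w).$$

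Since $m_r\ge w$, the right side is $O\bigl((r+1)m_rB^{5/2}(\Delta+w^{-1/2})\bigr)$.

There are $2^rMU/m_r$ leaves. Also $M\le B$ and $(r+1)2^r=O(d^2)=O(\sqrt B)$. Hence

$$\sum_\lambda\mathbb EF_\lambda\le O\bigl(UB^4(\Delta+w^{-1/2})\bigr).$$

Lemmas 6 and 7 now give the claimed bound on average over the construction. The construction is independent of the algorithm's coins, so we can fix an outcome that does at least as well as the average. This fixes the labeled pairs, $H$ and $S$. ∎

## Appendix C. Lower bounds for filtering and reputation systems

**Proof of Theorem 1** Let $B=2^d$ be the largest power of two with $B^3/2\le k$. Then $1\le d\le\log_2k$ and $B^3>k/4$. Take $r=\lfloor\log_2d\rfloor$ and $q=4d$. This gives $B_0=2$ and $16^r\le d^4$.

With these parameters fixed, $U$ is a constant times $w^{(q+1)^{r+1}}$. Choose the largest $w$ with $2U\le N$. As $N\to\infty$, we have $w\to\infty$ and $U=(1-o(1))N/2$. The game needs at most $UB^3/2\le kN$ rounds, so we can pad it to $N$ participants and $T=kN$ rounds.

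Each $n_i$ is polynomially related to $N$. The procedures of Lemma 10 are therefore tests, with $N$ and $\lambda$ supplied as advice. They use

$$2m_i=n_i^{1+1/(4d)}\le n_i^{1+1/(4d_i)}$$

blocks. Apply Lemma 4 at each of the $r+1$ levels, taking as advice the leaf with the largest advantage. This shows that $\Delta=o(1)$. Theorem 11 now gives

$$\mathbb E\,\mathrm{Reg}(H,S)\ge(1-o(1))\frac{NB^2}{320\,d^4}=\Omega\!\left(\frac{Nk^{2/3}}{\log^4k}\right).$$

Finally, $Nk^{2/3}=T^{2/3}N^{1/3}$. ∎

**Proof of Theorem 2** In the filtering model, $\mathrm{OPT}(H)\ge V(H,S)$ and $\mathrm{OPT}(\mathcal X\setminus H)\ge0$. The regrets of $H$ and $\mathcal X\setminus H$ therefore sum to at least $\mathrm{Reg}(H,S)$. One of these two groups has at least half the expected welfare regret.

A reputation algorithm becomes a filtering algorithm if we treat $\mathcal X\cup\mathcal Y$ as its users and give both parties the payoff $p^t$. Apply Theorem 1 to it, and partition the participants into $H\cup S$, $\ \mathcal X\setminus H$ and $\mathcal Y\setminus S$.

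The benchmarks of these groups are $2V(H,S)$, $0$ and $0$, and their payoffs sum to $2p(\mathcal X)$. So their regrets sum to $2\,\mathrm{Reg}(H,S)$, and one of them has at least two thirds of the expected welfare regret.

For the last claim, a guarantee of $CT^{2/3-\varepsilon}N^{1/3+\varepsilon}$ would imply $k^\varepsilon\le(2C/c)\log^4k$ for every integer $k\ge4$. This fails for large $k$. ∎

**Proof of Theorem 5** Take $q$ from Assumption B, and fix $r$ with $2^{-r}\le\varepsilon$. Let $d$ tend to infinity, and set

$$w=B^8,\qquad N=2U,\qquad T=B^3N.$$

Since $q$ and $r$ are fixed, $N$, $T$ and all the $n_i$ are polynomially related to $B$. In particular, $T\ge N^{1+\delta}$ for large $d$, where $\delta>0$ depends only on $q$ and $\varepsilon$.

The procedures of Lemma 10 are again tests. They use $n_i^{1+1/q}$ blocks, and $2^{d_i}\le w\le n_i^{1/q}$. So Assumption B gives $\Delta\le1/w$ for large $d$, and the error term in Theorem 11 is $O(U)$.

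Since $B_0\le B^\varepsilon$, the expected welfare regret is $\Omega_\varepsilon(NB^{2-\varepsilon})$. For large $d$ this exceeds

$$NB^{2-3\varepsilon}=T^{2/3-\varepsilon}N^{1/3+\varepsilon}.$$

The statement about groups follows as in Theorem 2. The last claim holds because this bound is at least $\sqrt{TN}\cdot N^{\delta(1/6-\varepsilon)}$. ∎

## Appendix D. Open questions

**Oblivious adversaries:** The trial game changes a pair's payoff once the algorithm accepts it. Can an efficient algorithm achieve regret $O(\sqrt{TN})$ when all pairs and payoffs are fixed in advance?

**The logarithmic factor:** Each level of our tree loses a constant factor. We do not know whether the resulting $\log^4k$ can be removed, or whether some efficient algorithm gains a logarithmic factor over Christiano's.

**The full range of horizons:** Treating each pair separately gives regret $O(N\sqrt T)$, which beats $T^{2/3}N^{1/3}$ once $T\gg N^4$. Theorem 5 reaches only a small power of $N$ beyond $T=N$. The best efficient rate in between is unknown.

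**Weaker assumptions:** Our blocks impose many overlapping parity constraints on the same variables. It would be useful to obtain the same exponent from ordinary noisy XOR, or to prove Theorem 5 from Conjecture A alone.
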